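# TIGHT LOWER BOUNDS FOR LOCAL SAMPLING OF TUMOR PHYLOGENIES FROM SINGLE-CELL DATA

Claude

*Autonomous unpublished manuscript*

Pennington, Smith, Shackney and Schwartz estimate tumor mutation probabilities from single-cell copy numbers with a Markov chain that changes one parent of a phylogeny at a time. They state that this chain mixes in polynomial time. We show that it does not, and we determine how much larger moves can help in the worst case. Fix $\delta>0$ and let $1\le k\le(1-\delta)n$. If gene counts may grow with $n$, there are inputs with at most $n$ cell states, one cell per state and equal mutation priors, on which every sampler that changes at most $k$ parents per step needs $n^{(1/2-o(1))(n-k)}$ steps. A matching upper bound shows that the constant $1/2$ is optimal. Slow mixing can shift the first update of a mutation probability by more than $1/5$, and it already occurs for a synthetic patient with 68 cells and copy numbers at most 10. On arbitrary mutation graphs, it is NP-hard to tell whether the original chain mixes in polynomial time or needs $2^{n^{1-\epsilon}}$ steps.

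## 1. INTRODUCTION

A tumor retains cells from several stages of its development, so measurements on single cells carry information about its history. Pennington et al. [13] used this fact to build phylogenies from fluorescent in situ hybridization (FISH) data. Their phylogenies are spanning arborescences of a directed graph of copy-number states. They learn mutation probabilities by expectation maximization (EM), and they estimate the expectations with a chain $H$ that repeatedly resamples the parent of a random node. Similar moves appear in later single-cell methods with other likelihoods [8].

Theorem 2.2 of [13] asserts that $H$, started at a tree $S$, comes within variation distance $\epsilon$ of its target $\pi$ in
$$O\big(n\phi\,(\ln\epsilon^{-1}+\ln\pi(S)^{-1})\big)\tag{1}$$
steps. Here $n$ is the number of states and $\phi$ is the largest ratio between two mutation priors. The argument assumes a bound on the mass of the canonical paths through a transition. Such bounds are usually proved by encoding a pair of trees by the edges that the current tree leaves unused [9]. In this problem, those edges need not form a tree.

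Other work leaves the true rate open. Mossel and Vigoda [12] proved slow mixing for phylogenetic chains on mixtures of sequence data, and Štefankovič and Vigoda [14] proved fast mixing for closely related species. Both concern different distributions. For arborescences, single-parent changes are known to join any two trees by a short path [7], and they have been studied as a basis for Gray codes [3]. Neither property gives fast mixing. The distribution itself is tractable, since the matrix-tree theorem [15] yields exact samples [1] and edge probabilities [10] in polynomial time.

**Our contributions:** We refute (1) within the copy-number model of [13]. In the spirit of Dyer, Frieze and Jerrum [6], our lower bound applies to every chain with limited moves, reversible or not. For chains that change at most $k\le(1-\delta)n$ parents per step, we show that the best worst-case mixing time on equally weighted inputs is
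$$n^{(1/2+o(1))(n-k)}.$$
Thus even changing 99% of the parents at every step leaves a superexponential worst case. For heavily weighted inputs, and for general unweighted graphs of bounded in-degree, our upper and lower bounds agree up to polynomial factors. The asymptotic FISH examples need gene counts that grow with $n$, so we also give an example within the limit of 10 used in the experiments of [13].

We then show that slow inputs are NP-hard to recognize on general mutation graphs. Bhatnagar, Bogdanov and Mossel [2] proved that convergence is hard to diagnose for chains specified by arbitrary circuits. Our result concerns the single chain $H$, whose target can be sampled exactly.

## 2. METHODS

This section defines the inputs and samplers, presents the bottleneck in a simple graph, and then realizes it with copy-number data.

### 2.1. Input Data

An *instance* is a directed graph on $n\ge2$ nodes, without loops or parallel edges, with positive edge weights $w$ and a root $r$ from which all nodes are reachable. A *tree* is a spanning arborescence directed away from $r$. Its weight $w(T)$ is the product of its edge weights, and $\pi(T)\propto w(T)$. The *spread* of the instance is
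$$D=\max_{v\ne r}\frac{\sum_u w(u,v)}{\min_u w(u,v)},$$
where $u$ ranges over the in-neighbors of $v$. Every tree has $\pi(T)\ge D^{-(n-1)}$. With equal weights, $D$ is the largest in-degree of a non-root node.

A *FISH input* is an instance of the following kind [13]. Its nodes are states $(i,j)$, with chromosome count $i\ge1$ and gene count $j\ge0$. We call $i$ the *row* of the state. The root is $(2,2)$, and each state $u$ is observed in $f_u\ge1$ cells. The graph contains every edge of the following types between its states:

- gene gain, $(i,j)\to(i,j+1)$, with prior $p_{g+}$;
- gene loss, $(i,j)\to(i,j-1)$, with prior $p_{g-}$;
- duplication, $(i,j)\to(2i,2j)$, with prior $p_{c+}$;
- chromosome loss, $(i,j)\to(i-1,j')$ for any $j'\le j$, with prior $p_{c-}$.

An edge leaving $u$ has weight $f_u$ times its prior. An input with $C$ cells therefore has $D\le C\phi$.

We call a FISH input *admissible* if each state has at least a tenth as many cells as the eight surrounding positions of the count array have together. The noise screen and the Steiner node step of [13] leave such an input unchanged.

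### 2.2. Local Samplers

A *sampler* is a Markov chain on trees for which $\pi$ is stationary. It is *$k$-local* if no transition changes more than $k$ parents. It may depend on the instance in any way. Its *mixing time* $\tau$ is the least time at which its variation distance from $\pi$ is at most $1/4$ from every start, or infinity if there is no such time.

For $1\le k<n$, the sampler $H_k$ picks $k$ non-root nodes uniformly at random and redraws their parents from $\pi$, conditioned on all other parents. The chain $H$ of [13] is $H_1$. Each $H_k$ is an average of orthogonal projections in $L^2(\pi)$, so it is reversible with nonnegative eigenvalues.

For a reversible sampler $P$, put
$$\mathcal E_P(g)=\sum_{\{X,Y\}}\pi(X)P(X,Y)\,(g(X)-g(Y))^2 .$$
The *relaxation time* $\tau_{\rm rel}$ is the least number for which $\operatorname{Var}_\pi g\le\tau_{\rm rel}\,\mathcal E_P(g)$ for all $g$. We use the following standard fact [11]. If $P$ has nonnegative eigenvalues and starts at $S$, then it is within variation distance $\epsilon$ of $\pi$ after
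$$\big\lceil\tau_{\rm rel}\,(\ln\epsilon^{-1}+\ln\pi(S)^{-1})\big\rceil\tag{2}$$
steps. Our lower bounds use the usual bottleneck argument.

**Lemma 2.1.** *Let $P$ be a sampler, let $\emptyset\ne\Omega'\subseteq\Omega$ be sets of trees, and put $Q=\sum_{X\in\Omega,\,Y\notin\Omega}\pi(X)P(X,Y)$. Started from $\pi$ conditioned on $\Omega'$, the chain leaves $\Omega$ within $t$ steps with probability at most $tQ/\pi(\Omega')$. If $\pi(\Omega)\le1/2$, then $\tau\ge\pi(\Omega)/(4Q)$.*

**Proof.** The initial law is pointwise at most $\pi/\pi(\Omega')$, and stationarity preserves this inequality. Each step therefore crosses out of $\Omega$ with probability at most $Q/\pi(\Omega')$. For the second claim take $\Omega'=\Omega$, and note that at time $\tau$ the chain is outside $\Omega$ with probability at least $1/4$. □

### 2.3. The Bottleneck

The construction offers two routes, called *arms*, from the root to a central path. An arm that is in use must be a directed path, while the nodes of an unused arm have many possible parents. To switch routes, a local chain must use both arms at once.

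**Proposition 2.2.** *Let $d\ge2$ and $1\le k\le n-2d-2$. There is an unweighted instance with $n$ nodes and maximum in-degree $d$ on which every $k$-local sampler has*
$$\tau\ge d^{\lfloor(n-k)/2\rfloor-d}/(4k).$$

**Proof.** Put $m=\lfloor(n-k)/2\rfloor-d$. Take a bidirected path on $k+1$ nodes, the *corridor*. For each end $z$ of the corridor, add a directed path from $r$ to $z$ whose $m$ internal nodes form an arm. Also add $d-1$ *hub* nodes, each with an edge from $z$ and an edge to every node of that arm. If $n-k$ is odd, attach one more leaf to $r$.

If $z$ takes its parent in its arm, the path from $r$ to $z$ avoids the hubs of $z$, which are its children. This determines all parents in that arm. Otherwise each of the $m$ arm nodes chooses freely among its $d$ parents.

There are thus $d^m$ trees that direct the whole corridor one way and $d^m$ that direct it the other way. Only $k$ trees enter the corridor from both ends. The first two classes differ at all $k+1$ corridor nodes, so any step out of the first class ends in the third. By stationarity, $Q$ is at most the mass of the third class. Apply Lemma 2.1. □

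The corridor is essentially Rao and Raju's example of a graph whose arborescences form a path under single changes (see [3, Lemma 10]).

### 2.4. Realization as Copy-Number Data

In a FISH input the states determine the edges, so the parts must be placed to avoid shortcuts. Let $q\ge4$ be a power of two, let $m\ge2$ be even, and let $h,c,\alpha$ be positive integers. Put
$$a=m+7,\qquad b=m+8q-1,\qquad y=q\alpha,\qquad K=y-b,$$
and assume that
$$\alpha\le a,\qquad K\ge2h,\qquad b\ge2h+2.\tag{3}$$
The numbers $a$, $b$ and $y+1$ are odd. Below, $x$ ranges over powers of two.

The input has a *stem* of states $(x,x)$ with $2\le x\le8q$, and a *corridor* of states $(5q,j)$ with $b\le j\le y$. The ends of the corridor are $z_A=(5q,y)$ and $z_B=(5q,b)$. The remaining states form two sides.

| Part | Side A | Side B |
|---|---|---|
| Arm | $(7,j)$, $8\le j\le a$ | $(8q-1,j)$, $8q\le j\le b$ |
| Link | $(6,a)$ and $(5x,\alpha x)$, $1\le x\le q/2$ | $(i,b)$, $5q<i<8q-1$ |
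| Return | $(i,y+1)$, $9\le i\le5q$ | $(i,2b)$, $8q<i\le10q$ |
| Hub | $(8,a+2s)$, $1\le s\le h$ | $(8q,b+2s)$, $1\le s\le h$ |

Each hub state has $c$ cells, and every other state has one. The priors satisfy $p_{c+}=p_{c-}=\phi p_{g+}=\phi p_{g-}$ with $\phi\ge1$. Each arm has $m$ states, and the total number of states is
$$2m+K+2h+10q+2\log_2q-5.\tag{4}$$

Let $\Omega_A$ be the set of trees that direct the whole corridor from $z_A$ to $z_B$. Let $\Omega_B$ be the set that direct it from $z_B$ to $z_A$, and let $\Omega_0$ contain all other trees.

**Lemma 2.3.** *This input is admissible, and for some $R\ge(hc\phi)^m/\phi$,*
$$\pi(\Omega_A):\pi(\Omega_B):\pi(\Omega_0)=2R:R:K\phi.$$
*For $k\le K$, every $k$-local sampler has $\tau\ge(hc\phi)^{m-2}/(4K)$.*

**Proof.** *The edges.* The stem is a directed path, and the corridor and arms are bidirected paths. Each side also has the following edges.

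- The first arm state is entered from the stem, at $(8,8)$ for side A and at $(8q,8q)$ for side B.
- A directed path leads from the last arm state through the link to that side's end of the corridor.
- A directed path leads from that end through the return, whose last state points to every state of the hub.
- Every hub state points to every state of the arm.

We find all further edges by type. Apart from pairs in the arms and corridor, the only states in a common row with consecutive gene counts are $z_A$ and $(5q,y+1)$. This gives one further gene edge, $(5q,y+1)\to z_A$.

A duplication ends at a state with two even coordinates, hence in the stem, link A, the corridor or return B. In the first two cases its tail is the predecessor on the listed path. The only state of row $5q/2$ whose double is present is $(5q/2,y/2)$. The only state $(i,b)$ with $4q<i\le5q$ is $z_B$. So there are no further duplications.

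For chromosome losses we compare consecutive rows. Each row from 9 to $5q-1$ contains a state of return A and at most one other state. That other state has a smaller gene count and occurs only in an even row. Each row of link B or return B contains a single state. The further losses are therefore:

- $(5,\alpha)\to(4,4)$ and $(9,y+1)\to(8,8)$;
- one edge from return A to each of the $\log_2q-1$ stem states with $16\le x\le4q$;
- one edge from return A to each of the $\log_2q-1$ states of link A with $2\le x\le q/2$;
- one edge from return B to $(8q,8q)$.

The two edges in the first item and the edge $(5q,y+1)\to z_A$ lie in no tree, because every path from $r$ to the tail passes through the head. Call the other further edges *spare*. Each spare edge has the same weight as the duplication edge with the same head.

*Admissibility.* All states are reachable. By (3), no state lies in the eight positions around a hub state. Every other state has one cell and at most eight cells around it.

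*The trees.* A tree has no 2-cycle, so the corridor splits into a segment directed away from $z_A$ and a segment directed away from $z_B$. In $\Omega_0$ both segments are nonempty. There are $K$ such splits, and in each of them both ends take their parents in the links.

Suppose an end takes its parent in its link. Its return and hub are always its descendants, so its path from the root avoids them. Tracing that path backward, we see that it traverses the whole link without spare edges and the whole arm by gene gains. We then call the arm *rigid*. On side B, the spare edge into $(8q,8q)$ is excluded as well. The remaining choices are as follows.

- In $\Omega_A$, the corridor, returns and hubs are joined to the root through arm A. Arm B may take any parents that create no cycle within it. The spare edges into the stem can be chosen in $q$ ways.
- In $\Omega_B$, return A descends from $z_B$, so the stem uses no spare edge. Arm A may take any parents that create no cycle within it. The spare edges into link A can be chosen in $q/2$ ways.
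- In $\Omega_0$, both arms are rigid. For each split, the spare edges from return A into the stem can be chosen in $q/2$ ways.

Scale the weights so that gene edges have weight 1. Let $R$ be the total weight of the acyclic parent choices for one arm, divided by the weight $\phi$ of the rigid choice. This number is the same for both arms. Attaching every arm state to the hub shows that $R\ge(hc\phi)^m/\phi$.

The edges into the corridor states contribute $\phi$ in $\Omega_A$ and $\Omega_B$, and $\phi^2$ in $\Omega_0$. The three masses are therefore in the ratio $qR:qR/2:K\phi q/2$, as claimed.

Finally, a tree in $\Omega_A$ and a tree in $\Omega_B$ differ at all $K+1$ corridor states. For $k\le K$, the flow $Q$ out of either class is thus at most $\pi(\Omega_0)$. Lemma 2.1, applied to $\Omega_B$, gives $\tau\ge R/(4K\phi)\ge(hc\phi)^{m-2}/(4K)$. □

## 3. RESULTS AND ANALYSIS

### 3.1. Lower Bounds for All Local Samplers

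We now spend about $k$ states on the corridor and divide the rest between the arms.

**Theorem 3.1.**

*(a) Fix $\delta>0$. For all large $n$ and all $1\le k\le(1-\delta)n$, there is an admissible FISH input with at most $n$ states, one cell per state and equal priors, on which every $k$-local sampler has*
$$\tau\ge n^{(1/2-o(1))(n-k)}.$$
*Its chromosome counts are at most $80/\delta$, and its gene counts are at most $2n$.*

*(b) Let $1\le k\le n-15\sqrt n$, let $\phi\ge1$, and let $c\ge n$ be an integer. There is an admissible FISH input with at most $n$ states, at most $2c+n$ cells, prior ratio $\phi$ and spread $D=(c+1)\phi+1$, on which every $k$-local sampler has*
$$\tau\ge D^{(n-k)/2-56n/(n-k)}.$$

**Proof.** Let $q$ be the power of two with $4n/(n-k)\le q<8n/(n-k)$. Suppose that $h$ satisfies
$$4h+12q+4\le(n-k)/2.\tag{5}$$
Let $m$ be the largest even integer with $2m\le n-k-4h-12q$. Then
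$$m\ge(n-k)/2-2h-6q-2\ge(n-k)/4.$$
Put $\alpha=\lceil(b+k+2h)/q\rceil$, so that $k+2h\le K<k+2h+q$.

Since $b+k+2h\le n\le qm$, we have $\alpha\le m<a$. Also $b\ge m\ge2h+2$ by (5). Hence (3) holds. By (4) and $2\log_2q\le q$, there are at most $n$ states. Chromosome counts are at most $10q$, and gene counts are at most $\max(y+1,2b)\le2n$. Lemma 2.3 gives
$$\tau\ge(hc\phi)^{m-2}/(4n).$$

For (a), take $c=\phi=1$ and $h=\lceil n/\ln n\rceil$. Then $q<8/\delta$, and (5) holds for large $n$. The claim follows from $h=n^{1-o(1)}$ and $m=(1/2-o(1))(n-k)$.

For (b), take $h=1$. Condition (5) holds because $8+12q<104n/(n-k)\le(n-k)/2$. The spread is attained at the first state of an arm, whose incoming weights are $c\phi$, $\phi$ and 1. Since $D\le(c+2)\phi$ and $m\le c/2$, we have $(c\phi)^{m-2}\ge D^{m-2}/e$. Since $D\ge n>225$, we have $4en\le D^2$. Thus $\tau\ge D^{m-4}$, and
$$m-4\ge(n-k)/2-6q-8\ge(n-k)/2-56n/(n-k).\qquad\square$$

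On the inputs of (a) with $k=1$, the bound (1) would be $O(n^2\log n)$, whereas $H$ needs $n^{(1/2-o(1))n}$ steps. Heating the likelihood cannot help on these inputs, because $\pi$ is already uniform. Part (b) shows that the dependence on $\phi$ can have degree $n/2-O(1)$.

### 3.2. A Matching Upper Bound

The factor $1/2$ in the exponent arose from dividing the states between two arms. We next show that no other construction gives a larger factor.

**Theorem 3.2.** *Let $1\le k<n$. Every instance with $n$ nodes and spread $D$ has a reversible $k$-local sampler with nonnegative eigenvalues and*
$$\tau_{\rm rel}\le6n^{7/2}D^{(n-k)/2}.$$
*The relaxation time of $H_k$ is at most $\binom{n-1}{k}$ times this bound.*

As in [13], we convert one tree into another from the root outward. We use the order in which Wilson's algorithm [16] adds branches, because it makes the converted set easy to recover. We then shorten each path so that it skips congested trees. This step adapts the device of charging an edge to its endpoint of smaller degree [5].

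**Proof.** Rescale the edges into each non-root node so that the lightest has weight 1. This preserves $\pi$, and the weights into each such node now sum to at most $D$.

*Paths.* Number the non-root nodes $1,\dots,n-1$. Given a tree $T$, list these nodes in rounds. Round $i$ appends the unlisted nodes on the path in $T$ from $r$ to $i$, in order along that path. Let $U_t$ be the set of the first $t$ listed nodes.

For trees $S$ and $T$, let $X_t$ use the parents of $T$ on $U_t$ and those of $S$ elsewhere. Following parents from any node leads first into $U_t\cup\{r\}$ and then to $r$. So $S=X_0,X_1,\dots,X_{n-1}=T$ are all trees.

Suppose the $t$-th listed node is $v$ and is listed in round $i$. Then $U_t$ consists of the non-root nodes on the paths in $X_t$ from $r$ to $1,\dots,i-1$ and $v$. Hence the tree $X_t$ alone leaves at most $(n-1)^2+1\le n^2$ possibilities for $U_t$, including the empty set.

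*Windows.* A *window* is a triple $(S,T,t)$ with $0\le t\le n-k$. It has mass $\pi(S)\pi(T)$, so all windows together have mass at most $n$. Let $\mu(X,Y)$ be the mass of the windows with $X_t=X$ and $X_{t+k-1}=Y$. We claim that
$$\mu(X,Y)\le M\pi(X)\pi(Y),\qquad M=n^4D^{n-k}.\tag{6}$$

Fix one of the at most $n^4$ possibilities for $(U_t,U_{t+k-1})$. This also fixes $t$. The parents of $S$ outside $U_t$ can be read from $X$, and the parents of $T$ on $U_{t+k-1}$ can be read from $Y$. Since all weights are at least 1, these edges contribute at most $w(X)w(Y)$ to $w(S)w(T)$.

There remain $t$ unknown parents in $S$ and $n-k-t$ in $T$. Summing over them contributes a factor of at most $D^{n-k}$. Dividing by the square of the total tree weight proves (6).

*Marks.* Put $\lambda(X)=\pi(X)^{-1}\sum_Y\big(\mu(X,Y)+\mu(Y,X)\big)$. Its mean under $\pi$ is at most $2n$. Each window *marks* one of the indices $t$ and $t+k-1$ on its own path. It chooses the index whose tree has smaller $\lambda$, and chooses $t$ in a tie.

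The windows that mark an occurrence of $X$ have mass at most $\lambda(X)\pi(X)$. If $\lambda(X)>0$, then by (6) and Markov's inequality their mass is also at most
$$2M\pi(X)\,\pi\{Y:\lambda(Y)\ge\lambda(X)\}\le\frac{4nM\,\pi(X)}{\lambda(X)}.$$
It is therefore at most the geometric mean of these two bounds, which is $2\sqrt{nM}\,\pi(X)$.

We also mark the indices $0$ and $n-1$ on every path, which adds mass at most $2\pi(X)$. The marked occurrences of $X$ then have total mass at most $\Lambda\pi(X)$, where
$$\Lambda=3\sqrt{nM}=3n^{5/2}D^{(n-k)/2}.$$

*Jumps.* Any $k$ consecutive indices of a path contain a mark. Successive marked trees therefore differ in at most $k$ parents. Call the passage between them a *jump*. For $X\ne Y$, let $F(X,Y)$ be the total mass of the jumps between $X$ and $Y$ in either direction. A marked index belongs to at most two jumps, so
$$\sum_YF(X,Y)\le2\Lambda\pi(X).\tag{7}$$
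Each path has fewer than $n$ jumps. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}_\pi g=\frac12\sum_{S,T}\pi(S)\pi(T)(g(S)-g(T))^2\le\frac n2\sum_{\{X,Y\}}F(X,Y)(g(X)-g(Y))^2.\tag{8}$$

Define $P(X,Y)=F(X,Y)/(4\Lambda\pi(X))$ for $X\ne Y$, and let the chain stay in place otherwise. This chain is reversible and $k$-local. By (7) it stays in place with probability at least $1/2$, so its eigenvalues are nonnegative. By (8), $\tau_{\rm rel}\le2n\Lambda$, which is the first claim.

For $H_k$, let $g_J$ be the conditional expectation of $g$ given all parents outside a $k$-set $J$. If $X$ and $Y$ agree outside $J$, then $g_J(X)=g_J(Y)$, and so
$$(g(X)-g(Y))^2\le2(g-g_J)^2(X)+2(g-g_J)^2(Y).$$
Every jump has such a $J$. By (7), the right side of (8) is therefore at most
$$2n\Lambda\sum_J\mathbb E_\pi(g-g_J)^2=2n\Lambda\binom{n-1}{k}\mathcal E_{H_k}(g).\qquad\square$$

Together with (2), this matches each of our lower bounds.

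- With one cell per state and equal priors, $D\le n$. Thus $H_k$ attains the exponent in Theorem 3.1(a).
- In the setting of Theorem 3.1(b) with $k\le(1-\delta)n$, the best worst-case mixing time is $D^{(n-k)/2+O(1/\delta)}$.
- For unweighted graphs of fixed maximum in-degree $d\ge2$, Proposition 2.2 is tight up to a polynomial in $n$.

Taking $k=1$ also repairs (1). For a FISH input with $C$ cells, that bound becomes valid when $n\phi$ is replaced by $n^{9/2}(C\phi)^{(n-1)/2}$.

### 3.3. Effect on Parameter Inference

The method of [13] needs only the expected fraction of edges of each type, and a slow chain might still estimate these well. Its first round sets all priors to $1/4$, starts from a maximum-weight tree, and averages the fractions over trees visited in $100n^3$ steps. We show that this average can be far from correct.

**Theorem 3.3.** *For all large $n$ there is an admissible FISH input with at most $n$ states, at most two cells per state and equal priors, with the following property. Run any $k$-local sampler with $k\le0.9n$ for at most $2^{n/100}$ steps from any maximum-weight tree. With probability $1-2^{-\Omega(n)}$, every average of the fraction of gene-loss edges over visited trees differs from its expectation under $\pi$ by more than $1/5$.*

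**Proof.** Use the parameters in the proof of Theorem 3.1 with $\lceil0.9n\rceil$ in place of $k$, and with $h=\phi=1$ and $c=2$. Then $q=O(1)$, $K\ge0.9n$ and $0.05n-O(1)\le m\le0.05n$.

By the proof of Lemma 2.3, $\Omega_0$ consists of $Kq/2$ trees of equal weight. A tree that attaches a whole arm to its hub is $2^m$ times heavier than these. A maximum-weight tree therefore lies in $\Omega_A$ or $\Omega_B$. By Lemma 2.1, the run leaves that class with probability at most $2^{n/100}Kq/2^{m+1}=2^{-\Omega(n)}$.

The number of gene losses lies in $[K,K+m]$ on $\Omega_A$ and in $[0,m]$ on $\Omega_B$. By Lemma 2.3, its expectation lies within $o(1)$ of the interval $[2K/3,\,2K/3+m]$. Every tree of $\Omega_A$ thus exceeds the expectation by at least $K/3-m-o(1)\ge n/4-o(1)$. Every tree of $\Omega_B$ falls short of it by at least as much. Trees have fewer than $n$ edges, so the claim follows. □

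### 3.4. A Patient with 68 Cells

The two data sets in [13] average 63 and 68 cells per patient and distinguish counts up to 10. The bottleneck is already visible at this scale. Take equal priors and the following 18 states.

| States | Cells per state |
|---|---|
| $(2,2),(2,1),(4,2),(8,4),(6,10),(6,7),(4,5)$ | 1 |
| $(3,2),(3,3),(3,4),(3,5)$ | 1 |
| $(7,4),(7,5),(7,6),(7,7)$ | 1 |
| $(5,7)$ | 4 |
| $(4,7)$ | 24 |
| $(8,10)$ | 25 |

**Proposition 3.4.** *This input is admissible, and the edge $(6,7)\to(5,7)$ has probability exactly $1/2$ under $\pi$. Started at the maximum-weight tree and run for $100\cdot18^3$ steps, $H$ never uses this edge with probability greater than $0.95$.*

**Proof.** Only $(5,7)$ has more than ten cells around it, and it has 25, so the input passes the screen.

Every tree contains the path $(2,2)\to(2,1)\to(4,2)\to(8,4)$. The only possible parents of $(6,10)$ and $(6,7)$ are $(3,5)$ and $(7,7)$, respectively. The possible parents of $(5,7)$ are $(6,10)$ and $(6,7)$. The states $(4,5)$, $(4,7)$ and $(8,10)$ have unique possible parents and always descend from $(5,7)$.

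Rows 3 and 7 are bidirected arms, entered at their first states from $(4,2)$ and $(8,4)$. Each arm state has further incoming weight 25. In row 3 this comes from $(4,5)$ and $(4,7)$, and in row 7 it comes from $(8,10)$.

The arm leading to the parent of $(5,7)$ must be rigid, and the other arm is free. The two classes of trees given by this parent therefore have equal mass. A step between the classes requires both arms to be rigid, and each class has exactly one such tree. From that tree, $H$ crosses with probability $\frac1{17}\cdot\frac12$.

The unique maximum-weight tree uses $(6,10)\to(5,7)$ and attaches all of row 7 to $(8,10)$. It is $25^4$ times heavier than a tree with two rigid arms. By Lemma 2.1, the probability of crossing is at most $100\cdot18^3/(34\cdot25^4)<0.044$. □

### 3.5. Recognizing Slow Instances

One might hope to test each instance for fast mixing before running the chain. On general graphs this is intractable, even with equal priors. The reduction uses the rerouting of shortest paths one node at a time, a process whose reachability problem Bonsma [4] proved PSPACE-complete.

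**Theorem 3.5.** *Fix $0<\epsilon<1$. Consider instances on arbitrary directed graphs with weights $w(u,v)=f_u$, where the $f_u$ are integers between 1 and $4n^2$. It is NP-hard to distinguish the following cases:*

*(i) $H$ has mixing time at most $n^9$.*

*(ii) Every $k$-local sampler with $k\le n^{1-\epsilon}$ has mixing time at least $2^{n^{1-\epsilon}}$.*

**Proof.** Take a 3-CNF formula with $\nu$ variables and $\kappa\ge1$ clauses, none of which contains a variable together with its negation. We build an instance that satisfies (i) if the formula is unsatisfiable and (ii) otherwise.

*Construction.* Let $\ell$ be a positive even integer. A base graph $\Gamma$ has junctions $o_0,\dots,o_\nu$. Two directed *tracks*, each with $\ell$ internal nodes, lead from $o_{i-1}$ to $o_i$ and represent the two values of variable $i$. A *final segment* of $\ell$ more nodes follows $o_\nu$. Thus $\Gamma$ has $L=(\nu+1)(\ell+1)$ layers, and its paths through all layers correspond to assignments.

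Let $\Gamma_0$ be a copy of $\Gamma$. For each clause $j\ge1$, let $\Gamma_j$ be a copy without the tracks that satisfy clause $j$. Let $\Gamma_*$ be a directed path with one node in each layer. Add a root $r$, a hub $z$, and the following edges:

- for each edge $u\to v$ of $\Gamma$ and each clause $j$, an edge from the copy of $u$ in $\Gamma_j$, if present, to the copy of $v$ in $\Gamma_0$;
- an edge from each node of a clause copy in layer $i<L$ to the node of $\Gamma_*$ in layer $i+1$;
- edges from $r$ to all of layer 1, from all of layer $L$ to $z$, and from $z$ to every node of every layer.

The number of nodes satisfies $L(\kappa+2)\le n\le2L(\kappa+2)$. Put $f_z=W=4n^2$, put $f=2$ on $\Gamma_*$, and put $f=1$ elsewhere. Since $n=O(\nu\kappa\ell)$, we can choose $\ell$ polynomial in $\nu\kappa$ so that $\ell/2-2\ge n^{1-\epsilon}$, $2^L\ge4n$, and $n$ exceeds any fixed constant.

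The *trunk* of a tree is its path from $r$ to $z$. It has one node in each layer. Given the trunk, every choice of parents for the other nodes gives a tree, since following parents descends through the layers until it meets the trunk. These choices are therefore independent under $\pi$.

Call a node *stray* if it is off the trunk and its parent is not $z$. Given the trunk, the odds that a node is stray are at most $2n/W=1/(2n)$. Let $T_\gamma$ be the tree with trunk $\gamma$ and no stray nodes. Let $s(\gamma)$ be the number of nodes of $\gamma$ in $\Gamma_*$. Then
$$\pi(T_\gamma)\propto2^{s(\gamma)},\qquad\pi(\text{trunk is }\gamma)\le\Big(1+\frac1{2n}\Big)^n\pi(T_\gamma)\le2\pi(T_\gamma).\tag{9}$$

A trunk spends its first $i$ layers in one clause copy, for some $0\le i\le L$. It spends all remaining layers in $\Gamma_0$ or all in $\Gamma_*$. Call it *light* if $s(\gamma)=0$ and *heavy* otherwise. A light trunk spells an assignment, and at most $1+\kappa L\le n$ light trunks spell the same one. Let $\gamma_*$ be the trunk through all of $\Gamma_*$.

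*Satisfiable formulas.* Let $\Omega$ consist of the trees whose trunk is light and spells a fixed satisfying assignment. Comparing with $T_{\gamma_*}$ in (9) gives $\pi(\Omega)\le2n2^{-L}\le1/2$.

Such a trunk $\gamma$ cannot reach $o_\nu$ inside a clause copy, so its final segment lies in $\Gamma_0$. A heavy trunk differs from $\gamma$ throughout that segment. A light trunk spelling another assignment differs from $\gamma$ throughout a track. Hence the trunk of any tree outside $\Omega$ has at least $\ell$ nodes off $\gamma$, and none of them has parent $z$ in that tree.

A step that leaves $\Omega$ and changes at most $\ell/2$ parents must therefore start at a tree with at least $\ell/2$ stray nodes. It follows that
$$Q/\pi(\Omega)\le\binom n{\ell/2}(2n)^{-\ell/2}\le2^{-\ell/2}.$$
Lemma 2.1 gives (ii).

*Unsatisfiable formulas.* Give each trunk a *schedule* that turns it into $\gamma_*$ one node at a time. A light trunk goes through three phases, and a heavy trunk goes through only the third.

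1. Move its nodes in a clause copy into $\Gamma_0$, last node first.
2. Let $j$ be the first clause that its assignment falsifies. Move its nodes into $\Gamma_j$, first node first.
3. Move its nodes in a clause copy into $\Gamma_*$, last node first.

Every intermediate path is a trunk, and there are at most $3L\le n$ moves. We claim that for each trunk $\gamma$,
$$\sum_{\gamma'\text{ whose schedule visits }\gamma}2^{s(\gamma')}\le2n\,2^{s(\gamma)}.\tag{10}$$
If $\gamma$ is light, only light trunks with the same assignment contribute. Now let $s=s(\gamma)\ge1$. A contributing trunk has $s(\gamma')\le s$, and its first $L-s$ layers project to the same nodes of $\Gamma$ as those of $\gamma$. Out-degrees in $\Gamma$ are at most 2. So at most $n2^s$ light trunks contribute, and at most $\kappa2^{s-s'}$ heavy trunks with $s(\gamma')=s'$ do. The sum is at most $(n+\kappa L)2^s$, which proves (10).

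We now route every tree to $T_{\gamma_*}$ in two stages. The first stage gives each node off the trunk the parent $z$, in a fixed order. The trees that have become a given tree $X$ after $i$ nodes are treated have mass at most $2\pi(X)$, by the product estimate in (9). This stage therefore sends mass at most $2n\pi(X)$ through $X$.

The second stage follows the schedule. To replace a trunk node $u$ by $u'$, attach $u'$ to the predecessor of $u$, attach the successor of $u$ to $u'$, and attach $u$ to $z$. Each tree $X$ in this stage has a scheduled trunk $\gamma$ and at most one stray node, so $\pi(T_\gamma)\le W\pi(X)$. By (9) and (10), this stage sends mass at most $4nW\pi(X)$ through $X$.

Erase any loops in the routes. Each route has at most $4n$ steps, and the routes through $X$ have mass at most $5nW\pi(X)$. Each step has probability at least $1/(2nW)$ under $H$. By Cauchy–Schwarz,
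$$\operatorname{Var}_\pi g\le\sum_T\pi(T)\big(g(T)-g(T_{\gamma_*})\big)^2\le4n\cdot5nW\cdot2nW\,\mathcal E_H(g)=640n^7\,\mathcal E_H(g).$$
Since $D\le2W$, (2) gives $\tau=O(n^8\log n)$, and (i) follows. □

## 4. DISCUSSION

We have determined the worst-case exponent for local sampling of copy-number phylogenies. It is about half the number of parents that a step must leave unchanged. The obstruction comes from two competing pathways to an advanced state whose descendants can also explain the states along each pathway. It persists when all states are equally frequent and all mutation types are equally likely.

Our inputs are constructed, and they do not show that the estimates reported for the breast cancer data of [13] are inaccurate. They show that a general polynomial guarantee cannot be recovered by changing the acceptance rule, dropping reversibility, or resampling any fixed fraction of the parents below one. For this model the remedy is to compute the expectation step exactly with the matrix-tree theorem [10, 15]. The lower bounds also apply to local samplers for any richer model that contains this one as a special case, where a determinant formula may no longer be available.

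Two questions remain open. We proved Theorem 3.5 for general mutation graphs and do not know whether it holds for FISH inputs. We also do not know how often competing pathways produce a bottleneck in data drawn from a realistic model of tumor growth.
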